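# Amnesic Probabilistic Automata Made Simple, or How a Probabilistic Suffix Tree Serves as Its Own Predictor

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A probabilistic suffix tree (PST) predicts each symbol of a sequence from a context of variable length. Apostolico and Bejerano proved that, over a fixed alphabet and for any bound on the memory length, an automaton equivalent to the PST of a sample of length $n$ can be learned in $O(n)$ time and can then weight a query of length $m$ in $O(m)$ time. We give a short proof of their theorem that imports only linear-time suffix sorting. It rests on two counts:

- **Learning needs to examine at most $2n$ words.**
- **The words that fall just outside the tree have exactly $m$ occurrences in the padded query, and these occurrences identify the contexts.**

The first count is essentially known. The second reduces prediction to ordinary multiple pattern matching, with the PST itself as the trie. The predictor works for every PST and uses no index of the sample.

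**Key words:** amnesic automata, probabilistic suffix trees, variable memory Markov models, multiple pattern matching.

## 1. INTRODUCTION

In many sequences, the amount of history needed to predict the next symbol varies from place to place. Markov models of variable memory, which go back to Rissanen (1983), exploit this by keeping a long context only where it changes the prediction. Ron *et al.* (1996) gave a learning algorithm for such models in the form of *probabilistic suffix trees*, and Bejerano and Yona (1999) applied it to protein families. Implemented directly, both learning and prediction can take quadratic time or more.

Apostolico and Bejerano (2000) made both linear. Their proof builds the suffix tree of the sample, enlarges it with auxiliary nodes and reversed suffix links, and distinguishes four cases according to where a word and its suffix end in that tree. A query is then read backward in batches, with two invariants that are restored after each batch by visiting a subtree.

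Later work has concentrated on implementation and space (see, e.g., Schulz *et al.* [2008]). The cleanest treatment known to us is that of Cunial *et al.* (2019). There, contexts are marked in the suffix tree of the reversed sample, and a query is scored by computing its matching statistics against the sample and climbing to marked ancestors. In source coding, Martín *et al.* (2004) reach linear time by enlarging a context tree to a finite-state closure. Each of these predictors needs a second structure, either an index of the sample or a closure, which must be built and related to the tree. We show that the nodes of the PST suffice.

We use the notation of Apostolico and Bejerano (2000). The sample $S$ is a collection of nonempty strings of total length $n$ over an alphabet $\Sigma$. The empty word is $\lambda$, and $\mathit{suffix}(s)$ is $s$ without its first symbol. Prefixes and suffixes of a word include $\lambda$ and, unless called proper, the word itself. Let $\chi_w$ be the number of occurrences of $w$ in $S$, let $N_l=\sum_{|w|=l}\chi_w$, and put

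$$\tilde P(w)=\frac{\chi_w}{N_{|w|}},\qquad \tilde P(\sigma|w)=\frac{\chi_{w\sigma}}{\sum_{\tau\in\Sigma}\chi_{w\tau}}.$$

Another definition of $\tilde P(w)$ is treated in Section 4.

The PST learning algorithm has parameters $L\ge1$, $r>1$, $P_{min}$, $\alpha$ and $\gamma_{min}$. It *selects* the nonempty words $s$ that satisfy the following two conditions, named after its steps.

- **(B)** For some $\sigma\in\Sigma$, we have $\tilde P(\sigma|s)\ge(1+\alpha)\gamma_{min}$, and the ratio $\tilde P(\sigma|s)/\tilde P(\sigma|\mathit{suffix}(s))$ is at least $r$ or at most $1/r$. An undefined quotient fails the test.
- **(C)** $|s|\le L$, and $\tilde P(t)\ge P_{min}$ for every nonempty suffix $t$ of $s$.

The nodes of the PST $\mathcal T$ are $\lambda$ and all suffixes of selected words. The father of $s$ is $\mathit{suffix}(s)$, and node $s$ carries the vector

$$\gamma_s(\sigma)=(1-|\Sigma|\gamma_{min})\,\tilde P(\sigma|s)+\gamma_{min}.$$

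Given a query $q=q_1\ldots q_m$, the *context* $c_j$ is the longest suffix of $q_1\ldots q_{j-1}$ in $\mathcal T$. The *weight* of $q$ is $\prod_{j=1}^m\gamma_{c_j}(q_j)$.

We prove the following statement, which combines Theorems 2.5 and 3.2 of Apostolico and Bejerano (2000). As in their paper, arithmetic operations have unit cost.

**Theorem 1.1.** *For all values of $L$ and of the other parameters, one can build in $O(n|\Sigma|)$ time and space an automaton $\mathcal H$ that contains $\mathcal T$ with all its vectors. Given any query of length $m$, the automaton finds the nodes $c_1,\ldots,c_m$, and hence the weight of the query, in $O(m)$ time.*

Section 2 assembles known ideas. Apostolico and Bejerano observed that tests are needed only at left extensions of branching words. The count of these words is a form of the bound of Blumer *et al.* (1985) on the edges of the suffix automaton. Enumerating them by backward search follows Belazzougui (2014) and Cunial *et al.* (2019). Reading the query backward, and the analogy with pattern matching machines, also come from Apostolico and Bejerano. Our contribution is the reduction in Section 3, for which we know no earlier source, and the short proof that results.

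## 2. LEARNING THE TREE IN LINEAR TIME

### 2.1. Confining the tests and counting occurrences

Call a word $u$ *branching* if $u\sigma$ and $u\tau$ occur in $S$ for two different symbols $\sigma,\tau\in\Sigma$. Every suffix of a branching word is branching. Hence the set

$$\mathcal U=\{\lambda\}\cup\{au:\ a\in\Sigma,\ u\text{ is branching},\ au\text{ occurs in }S\}$$

is closed under taking suffixes. Like $\mathcal T$, it is a tree in which the father of $s$ is $\mathit{suffix}(s)$.

**Lemma 2.1.** *$\mathcal T\subseteq\mathcal U$ and $|\mathcal U|\le 2n$.*

**Proof.** Let $s=au$ satisfy (B). Then $s\sigma$ occurs in $S$ for some $\sigma$. If $u$ were not branching, $\sigma$ would be the only symbol that follows $u$, and so the only one that follows $s$. The ratio in (B) would be $1$ for $\sigma$ and undefined for all other symbols, and (B) would fail because $r>1$. Thus $\mathcal U$ contains the selected words, and therefore their suffixes.

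The trie of the $n$ nonempty suffixes of the strings in $S$ has at most $n$ leaves. So it has at most $n-1$ nodes with two or more children, and these are the branching words. Each remaining nonempty word of $\mathcal U$ is nonbranching, while all its proper suffixes are branching. None of these words is a suffix of another, so no two of them end at the same position of $S$, and there are at most $n$ of them. Allowing for $\lambda$ gives $2n$. ■

To count occurrences we need our one imported result. It is also implicit in the original proof, since a suffix tree lists the suffixes in order.

**Fact 2.2** (Kärkkäinen and Sanders, 2003). *The suffixes of a string of length $N$ over $\{1,\ldots,N\}$ can be sorted lexicographically in $O(N)$ time and space.*

Let $x$ be the concatenation of the strings of $S$, each followed by a separator $\#\notin\Sigma$, so that $|x|\le2n$. Order the symbols, and let $\infty$ be a further symbol larger than all of them. For a string $w$, let $\rho(w)$ be the number of suffixes of $x$ that are lexicographically smaller than $w$, and put

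$$I(w)=\big(\rho(w),\ \rho(w\infty)\big).$$

Then $I(\lambda)=(0,|x|+1)$. For a nonempty word $w$ over $\Sigma$, the two entries of $I(w)$ differ by the number of suffixes that begin with $w$, which is $\chi_w$. The next lemma is the backward search of Ferragina and Manzini (2005).

**Lemma 2.3.** *After $O(n|\Sigma|)$ preprocessing, $I(aw)$ can be computed from $I(w)$ and $a\in\Sigma$ in constant time.*

**Proof.** Renumber the symbols that occur in $x$ and sort its suffixes. Let $R(a,i)$ count those among the $i$ smallest suffixes that are preceded in $x$ by $a$. Tabulate all $R(a,i)$ and all $\rho(a)$ by running sums. A suffix is smaller than $aw$ exactly when it is smaller than $a$, or has the form $ay$ with $y$ smaller than $w$. Therefore

$$\rho(aw)=\rho(a)+R(a,\rho(w)).$$

Apply this to $w$ and to $w\infty$. ■

### 2.2. Building the tree

First tabulate the numbers $N_l$. A string of length $k$ adds $k-l+1$ to $N_l$ for each $l\le k$, so this takes $O(n)$ time. Then make three passes.

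1. **Growing.** Generate $\mathcal U$ from its root. With each node $w$ store $|w|$, $I(w)$, and $I(w\sigma)$ for all $\sigma\in\Sigma$. At the root these come from $I(\lambda)$ by Lemma 2.3. The stored pairs give $\chi_w$ and all $\chi_{w\sigma}$, and so tell whether $w$ is branching. If it is, compute $I(aw)$ for each $a\in\Sigma$. Whenever $\chi_{aw}>0$, create the child $aw$ and compute each $I(aw\sigma)$ from $I(w\sigma)$.

2. **Testing.** Visit the nodes $s\neq\lambda$ from the top down. Condition (B) involves only the counts at $s$ and at its father. Condition (C) holds exactly when $|s|\le L$, $\tilde P(s)\ge P_{min}$, and the father is $\lambda$ or satisfies (C).

3. **Trimming.** From the bottom up, delete every node other than the root whose subtree contains no selected word. Compute $\gamma_s$ at the nodes that remain.

Each pass spends $O(|\Sigma|)$ time per node. By Lemma 2.1 there are at most $2n$ nodes, and no selected word is missed. We have proved the following.

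**Theorem 2.4.** *The PST $\mathcal T$ has at most $2n$ nodes and can be built, with all its vectors, in $O(n|\Sigma|)$ time and space.*

## 3. TURNING THE TREE INTO A LINEAR TIME PREDICTOR

The sample plays no part in this section. We use only that $\mathcal T$ contains $\lambda$ and is closed under taking suffixes.

Pad the query on the left with $q_0=\#$. An *exit* is a word $at$ such that

$$a\in\Sigma\cup\{\#\},\qquad t\in\mathcal T,\qquad at\notin\mathcal T.$$

The exits are the missing children that one customarily adds to complete a context tree.

**Lemma 3.1.** *For $1\le j\le m$, exactly one exit $at$ is a suffix of $q_0\ldots q_{j-1}$, and for this exit $t=c_j$.*

**Proof.** The suffixes of $q_0\ldots q_{j-1}$ that lie in $\mathcal T$ are precisely those of length at most $|c_j|$. So a suffix is an exit exactly when its length is $|c_j|+1$. Such a suffix exists because of $q_0$. ■

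Thus the exits have exactly $m$ occurrences in $q_0\ldots q_{m-1}$, and prediction amounts to listing them, in any order. Moreover, $\mathcal T$ with its exits attached as leaves is already the trie of the reversed exits. The machine of Aho and Corasick (1975) on this trie, fed with the query backward, lists all occurrences at constant cost per symbol and per occurrence, hence in $O(m)$ time.

That is the whole argument. The proof below writes out their machine, leaving the exits implicit to save a factor $|\Sigma|$.

**Theorem 3.2.** *Any PST $\mathcal T$ can be equipped, in $O(|\mathcal T||\Sigma|)$ time and space, with tables that yield all contexts of any query of length $m$ in $O(m)$ time.*

**Proof.** For $s\in\mathcal T$ and $a\in\Sigma\cup\{\#\}$, define:

- $\delta(s,a)$, the longest prefix of $as$ in $\mathcal T$;
- $\mathit{out}(s,a)$, the list of nodes $t$ such that $at$ is an exit and a prefix of $as$;
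- $f(s)$, for $s\ne\lambda$, the longest proper prefix of $s$ in $\mathcal T$.

If $at$ is a node or an exit, then $t$ is a node. This gives the following property.

> $(*)$ If $s$ is the longest prefix of a string $y$ in $\mathcal T$, then $ay$ and $as$ have the same nodes and the same exits among their prefixes.

*Filling the tables.* Treat the nodes $s$ in order of increasing length. For each $a$, put $d=\delta(f(s),a)$ and $\ell=\mathit{out}(f(s),a)$. If $s=\lambda$, instead put $d=\lambda$ and let $\ell$ be empty. Then $d$ is the longest proper prefix of $as$ in $\mathcal T$, and $\ell$ accounts for the exits that are proper prefixes of $as$. This is clear for $s=\lambda$. Otherwise it is $(*)$, with $y$ equal to $s$ without its last symbol. It remains to consider $as$ itself, which is either a node or an exit.

- If $as\in\mathcal T$, set $\delta(s,a)=as$, $f(as)=d$ and $\mathit{out}(s,a)=\ell$.
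- If $as\notin\mathcal T$, set $\delta(s,a)=d$, and let $\mathit{out}(s,a)$ be one new list cell that holds $s$ and points to $\ell$.

The node $f(s)$ was recorded when the father of $s$ was treated. It is shorter than $s$, so its entries are ready when needed. Each pair $(s,a)$ therefore costs constant time and space.

*Reading the query.* Start with $s=\lambda$. For $i=m-1,m-2,\ldots,0$:

1. for each $t$ in $\mathit{out}(s,q_i)$, report $c_{i+|t|+1}=t$;
2. replace $s$ by $\delta(s,q_i)$.

By $(*)$ and induction, round $i$ begins with $s$ equal to the longest prefix of $q_{i+1}\ldots q_{m-1}$ in $\mathcal T$. By $(*)$ again, the round lists exactly the exits $q_it$ that begin at position $i$ of $q_0\ldots q_{m-1}$. Such an exit ends at position $i+|t|$. By Lemma 3.1, every context is reported correctly and exactly once. The total work is $m$ transitions and $m$ reports. ■

**Proof of Theorem 1.1.** Let $\mathcal H$ be the tree of Theorem 2.4, equipped with the tables of Theorem 3.2. Since $|\mathcal T|\le2n$, it is built in $O(n|\Sigma|)$ time and space. To weight a query, multiply the factors $\gamma_{c_j}(q_j)$ as the contexts are reported. ■

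For an illustration, take $\mathcal T=\{\lambda,\mathtt a,\mathtt r,\mathtt{ra},\mathtt{bra}\}$ and $q=\mathtt{abrac}$.

| $i$ | $s$ on entry | $q_i$ | Contexts reported |
|---|---|---|---|
| 4 | $\lambda$ | $\mathtt a$ | none |
| 3 | $\mathtt a$ | $\mathtt r$ | none |
| 2 | $\mathtt{ra}$ | $\mathtt b$ | $c_4=\mathtt r,\ c_3=\lambda$ |
| 1 | $\mathtt{bra}$ | $\mathtt a$ | $c_5=\mathtt{bra}$ |
| 0 | $\mathtt a$ | $\#$ | $c_2=\mathtt a,\ c_1=\lambda$ |

## 4. ACCOMMODATING OTHER EMPIRICAL PROBABILITIES

Apostolico and Bejerano (2000) also consider relaxing condition (C), and multiplying $\tilde P(w)$ by the smallest period of $w$. Theorem 1.1 holds for these variants too. Lemma 2.1 uses only (B), and $\tilde P(w)$ enters only in the testing pass. So it suffices to find the periods of the words of $\mathcal U$. As in their paper, we extend words to the left, and we use the automaton recurrence of Knuth *et al.* (1977).

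**Lemma 4.1.** *The smallest periods of all nonempty words of $\mathcal U$ can be computed in $O(n|\Sigma|)$ time and space.*

**Proof.** A *border* of a word is a proper prefix that is also a suffix. If $b(w)$ is the longest border of $w\neq\lambda$, the smallest period of $w$ is $|w|-|b(w)|$. At each node $w$ we tabulate $b(aw)$ for all $a\in\Sigma$. Each entry is a suffix of $w$, hence a node. At the root, $b(a)=\lambda$.

For $w\ne\lambda$, let $t=b(w)$, and let $et$ be the suffix of $w$ of length $|t|+1$. The nonempty borders of $aw$ are the suffixes $at'$ of $w$ in which $t'$ is a border of $w$. Hence $b(ew)=et$. For $a\ne e$, the choice $t'=t$ is excluded, so the condition becomes that $t'$ is a border of $t$ and $at'$ is a suffix of $t$. Hence $b(aw)=b(at)$.

Traverse $\mathcal U$ depth first, keeping the current path from the root in an array. On reaching $w$, we read $t$ from the table of its father and $et$ from the array, and the table of $t$ is already filled. Each node costs $O(|\Sigma|)$. ■

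## 5. FINAL REMARKS

The proof never builds a suffix tree or suffix automaton of the sample. Every node it handles is a single explicit word, so there are no positions inside edges, auxiliary nodes or marked-ancestor searches to account for. The batch invariants of the original predictor, and the amortized analysis of matching statistics, are replaced by the count in Lemma 3.1.

Theorem 3.2 gives slightly more than is required. It applies to a PST obtained by any selection rule, and the size of its tables depends only on the tree and the alphabet. The sample can be discarded after learning.

Like the predictor in Theorem 3.2 of Apostolico and Bejerano (2000), ours reads the query from right to left. We do not treat the left-to-right variant that they sketch and defer, or the succinct space bounds of Cunial *et al.* (2019).
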